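\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cset}{\mathcal C_n}
\newcommand{\ghat}{\widehat\gamma_n}
\newcommand{\sighat}{\widehat\sigma_n}
\newcommand{\gdag}{\gamma^\dagger}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Profiled Anderson--Rubin Inference: Short Proofs of Set Convergence and Boundary Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The profiled Anderson--Rubin (pAR) test of \citet{lee} allows the direct effects of instruments to range over an ellipsoid. Under regular identification, its confidence set converges to the identified interval at the root-$n$ rate in Hausdorff distance, and its statistic has a one-sided Gaussian limit near either endpoint. This paper gives shorter, self-contained proofs of both results under the original assumptions. The triangle inequality places the whole confidence set between two population identified intervals with nearly equal sensitivity radii, and set convergence follows at once. A difference of squares turns the profiled statistic into an exact ratio, and the boundary limit follows from Slutsky's theorem. The proofs need no restriction to a compact parameter set, no local error bound, and no approximation by a tangent set.
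\end{abstract}

\section{Introduction}

An instrument that may affect the outcome directly does not identify a single treatment effect. If the direct effect is bounded, a relevant instrument still identifies an interval. A useful confidence set should then be valid when the instruments are weak and close to that interval when they are strong.

\citet{lee} (hereafter, Lee) shows that the profiled Anderson--Rubin (pAR) test meets both requirements. That paper states its results as propositions and does not label one as the main theorem. The validity bound, its Proposition 1, is an immediate consequence of the classical $F$ distribution. The substantial arguments are those for its Proposition 5, on convergence of the confidence set, and its Proposition 6, on rejection near the boundary. This paper takes these two results as the main theorem and proves both in full. It also includes a proof of the validity bound, for which it claims no simplification.

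The proof of set convergence treats sampling error as a small change in the sensitivity radius. Each candidate effect requires a direct effect of a certain size. The sampling error at a candidate is not uniformly small, because it grows with the candidate. However, the required direct effect grows at the same linear rate, so the \emph{relative} error is small on the entire real line. The confidence set therefore contains the identified interval for a slightly smaller radius and is contained in the one for a slightly larger radius. Both intervals have explicit endpoints.

The proof of the boundary limit replaces a distance by a quadratic. The distance from a point to the ellipsoid, multiplied by an explicit factor, equals the amount by which the point violates the quadratic constraint. Near a boundary point, the factor converges to a constant and the quadratic is asymptotically normal.

Section \ref{sec:model} sets out the model and the validity bound. Section \ref{sec:asymptotics} states the two main results and compares the arguments with the original ones. Section \ref{sec:conclusion} concludes. All proofs are in the appendix, and none of them invokes a result of Lee.

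\subsection{Related literature}

\paragraph{Weak instruments and imperfect exclusion.}
The component test is due to \citet{ar}, and \citet{conley} propose taking a union of confidence sets over admissible direct effects. \citet{masten} study the smallest relaxations of exclusion that the data do not refute. The formula for the identified interval used below appears in Lee and, for a Euclidean ball, in \citet[Corollary 2.1]{watson}.

\paragraph{Set estimation and boundary asymptotics.}
Enclosing an estimated level set between population level sets is a standard device; see \citet{molchanov} for the limit theory of such estimators. \citet{cht} obtain Hausdorff rates on a compact parameter space from a polynomial minorant condition and a degeneracy condition, which \citet{kms} relate to constraint qualifications. Applying that theory here would still require confining the confidence set to a compact interval and verifying both conditions. The one-sided limit at a smooth boundary goes back to \citet{chernoff}, who approximates the null set by a cone. Approximating the distance to a conic by the constraint value divided by the length of its gradient is due to \citet{sampson}, and \citet{rydell} bound the error. Lemma \ref{lem:identity} is an elementary exact form of that approximation.

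\paragraph{Closely related literature.}
The procedure and the statements of Propositions \ref{prop:validity}--\ref{prop:boundary} are Lee's. To our knowledge, Lee's proofs are the only earlier ones. Three of their ingredients reappear here. A candidate is accepted when its estimated direct effect is admissible. A term linear in the candidate can be moved across the acceptance inequality, which Lee does to prove boundedness. Projection onto the ellipsoid satisfies a Lagrange condition, which Lee uses for computation. The contribution of this paper is to measure the error relative to the required radius, so that one inequality gives both boundedness and the rate, and to use the Lagrange condition in place of the tangent approximation.

\section{Identified intervals and the pAR statistic}
\label{sec:model}

There is one endogenous regressor, and there are $r\ge1$ instruments. The reduced form is
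\[
 Y=Z\delta+U,\qquad X=Z\pi+V,
\]
where $Z\in\R^{n\times r}$ has rank $r<n$. Write $|\cdot|$ for the Euclidean norm. For $A\succ0$, let $\|x\|_A=(x'Ax)^{1/2}$ and $d_A(x,\Gamma)=\inf_{\gamma\in\Gamma}\|x-\gamma\|_A$. Let $t_+=\max\{t,0\}$.

\subsection{Population identified intervals}

A candidate effect $b\in\R$ is compatible with exactly one vector of direct effects, namely $\gdag(b)=\delta-\pi b$. Fix $W_0\succ0$ and $g\ge0$, and abbreviate $\|\cdot\|_{W_0}$ to $\|\cdot\|$. The admissible direct effects form the ellipsoid $\Gamma_0=\{\gamma:\|\gamma\|\le g\}$.

\begin{definition}[Required radius and identified set]
For $b,t\in\R$, let
\[
 m(b)=\|\gdag(b)\|,\qquad B(t)=\{b\in\R:m(b)\le t\}.
\]
The population identified set is $B_I=B(g)$.
\end{definition}

Suppose $\pi\ne0$, and put $b^\circ=\pi'W_0\delta/\|\pi\|^2$ and $g_*=m(b^\circ)$. Since $\pi'W_0\gdag(b^\circ)=0$, we have $m(b)^2=g_*^2+\|\pi\|^2(b-b^\circ)^2$. Thus, $B(t)$ is empty for $t<g_*$, and for $t\ge g_*$,
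\begin{equation}
\label{eq:interval}
 B(t)=[\,b^\circ-w(t),\ b^\circ+w(t)\,],
 \qquad
 w(t)=\frac{\sqrt{t^2-g_*^2}}{\|\pi\|}.
\end{equation}

\subsection{Sampling model and profiled statistic}

The two assumptions are those of Lee. Probabilities and limits are conditional on $Z$ unless stated otherwise.

\begin{assump}[Gaussian errors]
\label{ass:dist}
Given $Z$, the pairs $(U_i,V_i)'$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$.
\end{assump}

\begin{assump}[Convergent design]
\label{ass:design}
The quantities $r,\delta,\pi,\Sigma,g,W_0$ and the level $\alpha\in(0,1)$ do not depend on $n$, and $W_n=Z'Z/n\to W_{ZZ}\succ0$.
\end{assump}

Let $K=Z'Z$, $P_Z=ZK^{-1}Z'$, $M_Z=I_n-P_Z$, and $\epsilon_b=U-Vb$. Regressing $Y-Xb$ on $Z$ gives the coefficient $\ghat(b)=K^{-1}Z'(Y-Xb)$ and the residual standard deviation $\sighat(b)$. They satisfy
\begin{equation}
\label{eq:regression}
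 Z\{\ghat(b)-\gdag(b)\}=P_Z\epsilon_b,
 \qquad
 \sighat(b)=\frac{|M_Z\epsilon_b|}{\sqrt{n-r}}.
\end{equation}
Under Assumption \ref{ass:dist}, $\epsilon_b\sim N(0,\sigma_b^2I_n)$ with $\sigma_b^2=(1,-b)\Sigma(1,-b)'>0$. Its two projections in \eqref{eq:regression} are independent, so
\begin{equation}
\label{eq:laws}
 \ghat(b)\sim N\{\gdag(b),\sigma_b^2K^{-1}\}
 \quad\text{and}\quad
 \frac{(n-r)\sighat^2(b)}{\sigma_b^2}\sim\chi^2_{n-r}
 \quad\text{independently.}
\end{equation}

\begin{definition}[pAR statistic and confidence set]
For a nonempty set $\Gamma\subseteq\R^r$, let
\[
 pAR(b;\Gamma)=\frac{d_K^2\{\ghat(b),\Gamma\}}{\sighat^2(b)},
 \qquad
 \cset(\Gamma)=\{b\in\R:pAR(b;\Gamma)\le c_n\},
\]
where $c_n=rF_{r,n-r}^{-1}(1-\alpha)$.
\end{definition}

This is the Anderson--Rubin statistic for the residual $Y-Xb-Z\gamma$, minimized over $\gamma\in\Gamma$. As $n\to\infty$, the cutoff $c_n$ tends to $q_r$, the $(1-\alpha)$ quantile of $\chi_r^2$.

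\begin{prop}[Finite-sample validity; Lee's Proposition 1]
\label{prop:validity}
Let Assumption \ref{ass:dist} hold, and fix $b$ and $\Gamma$ with $\gdag(b)\in\Gamma$. Then $\Pr\{pAR(b;\Gamma)>c_n\}\le\alpha$, or equivalently $\Pr\{b\in\cset(\Gamma)\}\ge1-\alpha$, both conditionally on $Z$ and unconditionally.
\end{prop}

\section{Asymptotic results}
\label{sec:asymptotics}

From now on, both assumptions hold, $n-r\ge2$, and $\cset=\cset(\Gamma_0)$. The vectors $M_ZU$ and $M_ZV$ lie in a space of dimension $n-r\ge2$ and have a joint density there. They are therefore linearly independent almost surely, and we work on that event. Then $\sighat(b)>0$ for all $b$, and
\begin{equation}
\label{eq:accept}
 \cset=\bigl\{b\in\R:d_K\{\ghat(b),\Gamma_0\}\le\sqrt{c_n}\,\sighat(b)\bigr\}.
\end{equation}
This set is closed because both sides of the inequality are continuous in $b$.

\subsection{Convergence of the confidence set}

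The first lemma compares the confidence set with two intervals from \eqref{eq:interval}.

\begin{lemma}[Radius bracket]
\label{lem:bracket}
Suppose $\pi\ne0$. There are nonnegative random variables $\eta_n=O_p(n^{-1/2})$ such that, whenever $\eta_n<1$,
\[
 B(g_n^-)\subseteq\cset\subseteq B(g_n^+),
 \qquad
 g_n^-=\frac{g-\eta_n}{1+\eta_n},
 \qquad
 g_n^+=\frac{g+\eta_n}{1-\eta_n}.
\]
\end{lemma}

Let $d_H(\cset,B_I)$ denote the Hausdorff distance, taken to be $+\infty$ unless $\cset$ is nonempty and compact.

\begin{prop}[Set convergence; Lee's Proposition 5]
\label{prop:hausdorff}
If $\pi\ne0$ and $g>g_*$, then $B_I=[b^\circ-w(g),\,b^\circ+w(g)]$ and
\[
 d_H(\cset,B_I)=O_p(n^{-1/2}).
\]
The probability that $\cset$ is nonempty and compact tends to one.
\end{prop}

Lee's proof has four stages. It applies the delta method to the endpoints of a plug-in interval. It confines $\cset$ to a fixed compact interval on an event defined by six constants. It approximates $\gdag$ uniformly on that interval. Finally, it converts distance from the ellipsoid into distance from $B_I$, using transversality near the endpoints and compactness away from them. Lemma \ref{lem:bracket} replaces all four stages, and its proof uses only the triangle inequality and second moments. The condition $g>g_*$ enters afterward, to make the inner interval nonempty and $w$ differentiable at $g$.

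Because the lemma holds for every radius, it also applies when that condition fails.

\begin{corr}[Radii at or below the falsification threshold]
\label{cor:threshold}
Suppose $\pi\ne0$. If $g<g_*$, then $\Pr(\cset=\varnothing)\to1$. If $g=g_*$, then $\sup_{b\in\cset}|b-b^\circ|=O_p(n^{-1/4})$, where the supremum over the empty set is zero.
\end{corr}

\subsection{Rejection probabilities near an endpoint}

The second lemma is deterministic. For $A\succ0$ and $p\ne0$, define the continuous function
\[
 s(x,p,A)=\frac{(x+p)'W_0A^{-1}W_0p}{\|W_0p\|_{A^{-1}}}.
\]

\begin{lemma}[Distance identity]
\label{lem:identity}
Let $g>0$, $A\succ0$, and $x\ne0$. If $p$ is the point of $\Gamma_0$ nearest to $x$ in the norm $\|\cdot\|_A$, then $p\ne0$ and
\[
 s(x,p,A)\,d_A(x,\Gamma_0)=(\|x\|^2-g^2)_+.
\]
\end{lemma}

\begin{prop}[Boundary limit; Lee's Proposition 6]
\label{prop:boundary}
Let $\pi\ne0$ and $g>g_*$. Fix an endpoint $b_0$ of $B_I$ and a number $h\in\R$, and put $b_n=b_0+h/\sqrt n$. Define
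\[
 \gamma_0=\gdag(b_0),\quad
 a_0=W_0\gamma_0,\quad
 v_0=a_0'W_{ZZ}^{-1}a_0,\quad
 \kappa(h)=\frac{h\,a_0'\pi}{\sigma_{b_0}\sqrt{v_0}}.
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $pAR(b_n;\Gamma_0)\Rightarrow\{G-\kappa(h)\}_+^2$, where $G\sim N(0,1)$.
\item[(ii)] $\Pr\{pAR(b_n;\Gamma_0)>c_n\}\to1-\Phi\{\sqrt{q_r}+\kappa(h)\}$. For $h=0$, the limit is at most $\alpha/2$, with equality exactly when $r=1$.
\item[(iii)] $b_n\notin B_I$ for all large $n$ if and only if $h\,a_0'\pi<0$.
\end{enumerate}
\end{prop}

Lee derives part (i) from a separate convergence lemma. That lemma shows that the rescaled ellipsoids approach a half-space on bounded sets, that the rescaled minimizers are tight, and that the value functions converge locally uniformly. The limiting projection problem is then solved. With Lemma \ref{lem:identity}, no set or value function has to converge. The minimizer appears only inside the continuous factor $s$, so its consistency is enough.

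\section{Conclusion}
\label{sec:conclusion}

The main asymptotic results for the pAR test rest on one inequality and one identity. The inequality shows that, with a fixed nonzero first stage, sampling uncertainty moves the confidence set no more than a root-$n$ change in the sensitivity radius would. The identity reduces the boundary problem to the asymptotic normality of a single quadratic. Like the original results, both conclusions hold for a fixed reduced form and are not uniform over weak first stages. The finite-sample validity bound has no such restriction.

\section{Appendix}
\subsection{Proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:validity}}]
This is Lee's argument. Since $\gdag(b)\in\Gamma$, the statistic is at most $\|\ghat(b)-\gdag(b)\|_K^2/\sighat^2(b)$. By \eqref{eq:laws}, this ratio is distributed as $rF_{r,n-r}$ and exceeds $c_n$ with probability $\alpha$. Averaging over $Z$ gives the unconditional bound.
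\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bracket}}]
Let $\rho_n=\max_{x\ne0}\|x\|/\|x\|_K$, which is $O(n^{-1/2})$ because $K/n\to W_{ZZ}\succ0$. Define a seminorm on $\R^n$ by
\[
 N(y)=\rho_n\left\{|P_Zy|+\sqrt{\frac{c_n}{n-r}}\,|M_Zy|\right\}.
\]
By \eqref{eq:regression},
\begin{equation}
\label{eq:error}
 N(\epsilon_b)=\rho_n\bigl\{\|\ghat(b)-\gdag(b)\|_K+\sqrt{c_n}\,\sighat(b)\bigr\}.
\end{equation}
Since $E|P_ZU|^2=r\Sigma_{11}$, $E|M_ZU|^2=(n-r)\Sigma_{11}$, and $c_n$ is bounded, we have $N(U)=O_p(n^{-1/2})$. The same holds for $N(V)$, and hence for
\[
 \eta_n=N(U)+\frac{1+\|\delta\|}{\|\pi\|}\,N(V).
\]
The triangle inequality gives $|b|\,\|\pi\|\le\|\delta\|+m(b)$. Therefore,
\begin{equation}
\label{eq:relative}
 N(\epsilon_b)\le N(U)+|b|\,N(V)\le\eta_n\{1+m(b)\}
 \qquad\text{for every }b\in\R.
\end{equation}

If $b\in\cset$, then by \eqref{eq:accept} some $\gamma\in\Gamma_0$ satisfies $\|\ghat(b)-\gamma\|_K\le\sqrt{c_n}\,\sighat(b)$. By \eqref{eq:error}, $\|\gdag(b)-\gamma\|\le N(\epsilon_b)$. Thus, \eqref{eq:relative} yields
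\[
 m(b)\le g+\eta_n\{1+m(b)\},
\]
which for $\eta_n<1$ says that $m(b)\le g_n^+$.

If $m(b)\le g_n^-$, then \eqref{eq:error} and \eqref{eq:relative} yield
\[
 \|\ghat(b)\|\le m(b)+\eta_n\{1+m(b)\}\le g.
\]
Hence $\ghat(b)\in\Gamma_0$, the statistic is zero, and $b\in\cset$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:hausdorff}}]
The formula for $B_I$ is \eqref{eq:interval}. Since $g_n^\pm=g+O_p(n^{-1/2})$, we have $\eta_n<1$ and $g_*<g_n^-\le g\le g_n^+$ with probability tending to one. On this event, both $B_I$ and the closed set $\cset$ lie between the nonempty, compact, concentric intervals $B(g_n^-)$ and $B(g_n^+)$. Hence $\cset$ is nonempty and compact, and
\[
 d_H(\cset,B_I)\le w(g_n^+)-w(g_n^-).
\]
The right side is $O_p(n^{-1/2})$ because $w$ is differentiable at $g>g_*$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:threshold}}]
With probability tending to one, $\cset\subseteq B(g_n^+)$. If $g<g_*$, then $g_n^+<g_*$ with probability tending to one, in which case $B(g_n^+)$ is empty. If $g=g_*$, then $w(g_n^+)^2=\{(g_n^+)^2-g^2\}/\|\pi\|^2=O_p(n^{-1/2})$.
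\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:identity}}]
If $x\in\Gamma_0$, then $p=x$ and both sides vanish. Otherwise, $p$ is a boundary point, so $\|p\|=g$ and the constraint gradient $2W_0p$ is nonzero. The Lagrange condition for the nearest point is $x-p=\lambda A^{-1}W_0p$ with $\lambda\ge0$. Hence $d_A(x,\Gamma_0)=\lambda\|W_0p\|_{A^{-1}}$, and
\[
 \|x\|^2-g^2=(x+p)'W_0(x-p)=\lambda\,(x+p)'W_0A^{-1}W_0p=s(x,p,A)\,d_A(x,\Gamma_0).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:boundary}}]
Because $\|\gamma_0\|=g>0$, we have $v_0>0$. Put $x_n=\ghat(b_n)$, which is nonzero almost surely. By \eqref{eq:laws},
\[
 \sqrt n(x_n-\gamma_0)\Rightarrow N(-h\pi,\ \sigma_{b_0}^2W_{ZZ}^{-1}),
 \qquad
 \sighat(b_n)\pto\sigma_{b_0}.
\]
In particular, $x_n\pto\gamma_0$, and
\[
 \sqrt n(\|x_n\|^2-g^2)
 =(x_n+\gamma_0)'W_0\sqrt n(x_n-\gamma_0)
 \Rightarrow2\sigma_{b_0}\sqrt{v_0}\,\{G-\kappa(h)\}.
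\]
Let $p_n$ be the point of $\Gamma_0$ nearest to $x_n$ in the norm $\|\cdot\|_{W_n}$. Since $\gamma_0\in\Gamma_0$, we have $\|x_n-p_n\|_{W_n}\le\|x_n-\gamma_0\|_{W_n}$. Thus, $p_n\pto\gamma_0$ and
\[
 s_n:=s(x_n,p_n,W_n)\pto s(\gamma_0,\gamma_0,W_{ZZ})=2\sqrt{v_0}.
\]
On the event $s_n>0$, whose probability tends to one, Lemma \ref{lem:identity} gives
\[
 pAR(b_n;\Gamma_0)
 =\frac{n\,d_{W_n}^2(x_n,\Gamma_0)}{\sighat^2(b_n)}
 =\left\{\frac{\sqrt n(\|x_n\|^2-g^2)}{s_n\,\sighat(b_n)}\right\}_+^2.
\]
Slutsky's theorem proves part (i).

The limit law has no atom at $q_r>0$, and $c_n\to q_r$. This gives the limit in part (ii). For $h=0$, that limit equals $\frac12\Pr(\chi_1^2>q_r)\le\frac12\Pr(\chi_r^2>q_r)=\alpha/2$, with equality only for $r=1$.

Part (iii) follows from the identities
\[
 m(b_n)^2-g^2=-\frac{2h\,a_0'\pi}{\sqrt n}+\frac{h^2\|\pi\|^2}{n},
 \qquad
 a_0'\pi=\|\pi\|^2(b^\circ-b_0)\ne0.\qedhere
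\]
\end{proof}

\end{document}
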